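\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\Real}{{\mathbb R}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\ta}{\tilde{\alpha}}
\DeclareMathOperator{\blk}{blk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{On the Polynomial Iteration Complexity of ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known complexity bounds for ADMM grow polynomially with a condition number or
with the inverse accuracy. We show that a simple rule for the penalty matrix
makes the iteration count polynomial in the \emph{logarithms} of these
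quantities and in the number $p$ of linear constraints. The iteration is the
standard one, without restarts, averaging, momentum or barriers, and the penalty
is diagonal when the function updated second is separable. For smooth and
strongly convex problems with condition number $\kappa$, the duality gap is
halved in $O(p^3\log^6(2p\kappa))$ iterations, compared with $O(\sqrt{\kappa})$
for a fixed penalty. The general theorem needs only a form of strict
feasibility, and it yields polynomial bounds for linear and semidefinite
programming. Two examples show that neither a fixed penalty nor a prescribed
scalar schedule can achieve this.
\end{abstract}

\section{Introduction}

We study convex programs with two groups of variables:
\begin{equation}
\begin{aligned}
\min_{w,v}&\ [\phi(w)+g(v)]\\
\text{subject to}&\ Aw-Bv=c ,
\end{aligned}
\label{eq:problem}
\end{equation}
where $c\in\Real^p$, and $\phi$ and $g$ are closed proper convex functions. The
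Alternating Direction Method of Multipliers (ADMM) minimizes an augmented
Lagrangian in $v$, then in $w$, and then updates the multiplier.
Algorithm~\ref{algo:step} states one iteration with a positive definite penalty
matrix $M$, where $\|z\|_M^2=z^\top Mz$. The usual choice is $M=\rho I$.

\begin{algorithm}
\begin{algorithmic}[1]
\STATE $v^t\in\arg\min_v\,[g(v)-(\alpha^{t-1})^\top Bv+\frac12\|Aw^{t-1}-Bv-c\|_M^2]$;
\STATE $w^t\in\arg\min_w\,[\phi(w)+(\alpha^{t-1})^\top Aw+\frac12\|Aw-Bv^t-c\|_M^2]$;
\STATE $\alpha^t=\alpha^{t-1}+M(Aw^t-Bv^t-c)$.
\end{algorithmic}
\caption{Standard ADMM Iteration with Penalty $M$}
\label{algo:step}
\end{algorithm}

Tang and Zhang \cite{TZ} proved that if $\phi$ is smooth and $g$ is strongly
convex, then the duality gap of ADMM decreases at the rate
$1-\Theta(1/\sqrt\kappa)$, where $\kappa$ is the condition number. They
concluded that ADMM needs no momentum, and asked when it can converge faster.
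A bound of order $\sqrt\kappa$ can be exponential in the length of the problem
data, even with two constraints. The ellipsoid method and interior point methods
pay only for the logarithm of such quantities. We show that ADMM can do the
same, through the choice of the penalty alone.

To describe the penalty, suppose that
\begin{equation}
\phi(w)=\sum_{i=1}^k\phi_i(w_i),\qquad A=\diag(A_1,\ldots,A_k),
\label{eq:blocks}
\end{equation}
and split each $a\in\Real^p$ into the corresponding blocks $a_i$. Define
\[
\blk(a)=\diag(a_1a_1^\top,\ldots,a_ka_k^\top).
\]
Every problem has the form \eqref{eq:blocks} with $k=1$. In empirical risk
minimization and in linear programming one can take $k=p$, and then $\blk(a)$ is
diagonal. No structure is required of $g$ or $B$.

\begin{algorithm}
\begin{algorithmic}[1]
\STATE Choose $w^0$ and $\alpha^0$; set $W=R^{-2}I$, $\mu=\mu_0$, $\ba=\alpha^0$
\WHILE{$\mu>\epsilon\mu_0$}
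\FOR{$t=1,\ldots,mJ$}
\STATE $\rho_t=\frac{\mu}{16m}\,(1+1/m)^{\max(t-m,0)}$;
\STATE advance the current iterate $(w,v,\alpha)$ by Algorithm~\ref{algo:step} with $M=\rho_tW$;
\STATE leave the for loop if $\|\alpha-\ba\|_{W^{-1}}>\mu$;
\ENDFOR
\IF{$\|\alpha-\ba\|_{W^{-1}}>\mu$}
\STATE repeat $W\leftarrow W+\blk(\alpha-\ba)/\mu^2$ until $\|\alpha-\ba\|_{W^{-1}}\le\mu/2$;
\ELSE
\STATE $\ba\leftarrow\alpha$ and $\mu\leftarrow\mu/2$;
\ENDIF
\ENDWHILE
\STATE \textbf{Output:} the current iterate $(w,v,\alpha)$.
\end{algorithmic}
\caption{ADMM with Adaptive Penalty (parameters $\mu_0,R,\epsilon,m,J$)}
\label{algo:rule}
\end{algorithm}

Algorithm~\ref{algo:rule} gives the rule. We call one pass through its for loop
a \emph{sweep}. A sweep slowly raises a scalar penalty, and it is
\emph{interrupted} if the multiplier leaves an ellipsoid with center $\ba$. The
ellipsoid is then enlarged in the direction of the exit, and we call each update
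of $W$ a \emph{dilation}. Otherwise the sweep is \emph{complete}, and the
ellipsoid is recentered and halved. The rule reads only the multipliers and
never alters an iterate.

The analysis rests on two facts. First, as long as the multiplier stays in the
ellipsoid, the constraint residual decreases geometrically while the dual
residual stays small. Second, take two feasible pairs $(w,v)$, $(w',v')$ and two
multipliers $\alpha$, $\alpha'$, and suppose that the four resulting duality
gaps are at most $\mu$. The Fenchel--Young inequality then gives
\[
\sum_{i=1}^k\bigl|(\alpha_i-\alpha_i')^\top A_i(w_i-w_i')\bigr|\le4\mu .
\]
A long move of the multiplier therefore shows that the set of good primal points
is thin in that direction, so the penalty can safely be raised there. A
determinant bounds the number of such moves.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states
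the upper and lower bounds, Section~\ref{sec:conic} applies them to linear and
semidefinite programs, and Section~\ref{sec:conclusion} describes their
limitations. The upper bounds are proved in the appendix.

\section{Related Work on ADMM and Rescaling Methods}
\label{sec:related}

\subsection{Results for ADMM}

With a fixed penalty, ADMM has an ergodic rate of $O(1/t)$ \cite{HY12}. It
converges linearly under smoothness and strong convexity \cite{DY,GB,TZ}, and
the dependence on $\sqrt\kappa$ is tight \cite{GB,TZ}. For linear and conic
programs, the known linear rates depend on an error bound constant
\cite{AHLL,DLY}, which can be exponential in the input length.

Variable penalties are as old as the method. Geometric parameter sequences
appear in the alternating direction methods for elliptic equations \cite{PR,DR},
and give a logarithmic dependence on the condition number when the two matrices
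commute \cite{BV}. Our sweeps use the same kind of sequence. For general convex
problems, variable matrix penalties and adaptive scalar penalties were studied
in \cite{KM,HYW,LT}. Those analyses establish convergence by requiring the
changes of the penalty to die out.

More recent rules learn the scaling online \cite{ZGU,Online}, or adapt one
penalty per constraint of a quadratic program and analyze the rate after the
active set is identified \cite{PerConstraint}. We know of no earlier global
bound for ADMM on general convex problems that is polynomial in the dimension
and in the logarithms of the condition number and the accuracy.

Two inequalities in our proof are standard. Inequality \eqref{eq:energy} is the
estimate behind the rates in \cite{HY12,TZ}. For a constant penalty,
\eqref{eq:monotone} is the monotonicity of the residual proved in \cite{HY15}.

\subsection{Results for Rescaling Methods}

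Polynomial algorithms for convex programming are classical \cite{GLS,NN}, and
their iteration bounds are much smaller than ours. Space dilation goes back to
Shor \cite{Shor}. Metrics built from accumulated outer products, or from their
diagonals, are familiar from AdaGrad \cite{DHS}.

The closest work is on rescaled relaxation, perceptron and projection methods
for conic feasibility \cite{Betke,DV,Chu15,PS,DVZ}, together with Chubanov's
method for separable convex objectives \cite{Chu16}. We borrow their outline: a
first order procedure either succeeds or finds a direction in which to rescale,
and a volume argument limits the number of rescalings. Those methods design the
inner procedure for this purpose. Here it is prescribed, its iterate is never
reset, and both functions may be arbitrary convex functions.

Two other approaches to linear programming are related. The first order method
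of \cite{CHTV} has a polylogarithmic dependence on the accuracy, but a
polynomial dependence on a circuit imbalance measure. The method of \cite{LMYZ}
runs ADMM on barrier subproblems, and its bound is polynomial in the inverse
accuracy.

\section{Main Results}
\label{sec:main}

\subsection{Notations}

For a pair $(w,v)$ we write $x=Aw$, $y=Bv+c$ and $r=x-y$, and superscripts carry
over. Let
\[
\cL(w,v,\alpha)=\phi(w)+g(v)+\alpha^\top r,\qquad
D(\alpha)=\inf_{w,v}\cL(w,v,\alpha).
\]
We assume that the subproblems in Algorithm~\ref{algo:step} have minimizers, and
that $\cL$ has a saddle point $(w_*,v_*,\alpha_*)$. Its value is $F_*$, and
$x_*=Aw_*=Bv_*+c$.

With $\phi^*$ and $g^*$ denoting convex conjugates, the Fenchel--Young gaps
\[
E_\phi(w,\alpha)=\phi(w)+\phi^*(-A^\top\alpha)+\alpha^\top Aw,\qquad
E_g(v,\alpha)=g(v)+g^*(B^\top\alpha)-\alpha^\top Bv
\]
are nonnegative. We measure primal and dual errors by
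\[
P(w,v)=E_\phi(w,\alpha_*)+E_g(v,\alpha_*),\qquad
Q(\alpha,s)=E_\phi(w_*,\alpha)+E_g(v_*,\alpha+s).
\]
These are sums of Bregman divergences from the solution, as in \cite{TZ}.
Expanding the definitions gives
\begin{equation}
E_\phi(w,\alpha)+E_g(v,\alpha+s)=Q(\alpha,s)+\cL(w,v,\alpha)-F_*-s^\top(y-x_*).
\label{eq:identity}
\end{equation}
In particular, $P(w,v)=\cL(w,v,\alpha_*)-F_*$ and $Q(\alpha,0)=F_*-D(\alpha)$.

The dual residual of an iteration is $s^t=M(x^{t-1}-x^t)$. The optimality
conditions of the two subproblems are
\begin{equation}
-A^\top\alpha^t\in\partial\phi(w^t),\qquad B^\top(\alpha^t+s^t)\in\partial g(v^t).
\label{eq:opt}
\end{equation}
The left side of \eqref{eq:identity} therefore vanishes at an iterate, and
\begin{equation}
0\le Q(\alpha^t,s^t)=F_*-\cL(w^t,v^t,\alpha^t)+(s^t)^\top(y^t-x_*).
\label{eq:Q}
\end{equation}

\subsection{Block Diagonal Penalties}

Like the ellipsoid method, the analysis uses an outer radius and an inner
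radius.

\begin{assumption}
There are numbers $\mu_0>0$ and $R\ge\tau>0$ such that, with
$\cS=\{(w,v):\cL(w,v,\alpha^0)\le F_*+\mu_0\}$,
\begin{enumerate}
\item[(a)] $D(\alpha^0)\ge F_*-\mu_0$ and $\|x^0-x_*\|_2\le R$;
\item[(b)] $\min(\|x-x_*\|_2,\|y-x_*\|_2)\le R$ for every pair in $\cS$;
\item[(c)] every $r\in\Real^p$ with $\|r\|_2\le\tau$ is the residual of some pair in $\cS$.
\end{enumerate}
\label{ass:radii}
\end{assumption}

Conditions (a) and (b) quantify strict dual feasibility of $\alpha^0$, and (c)
quantifies strict primal feasibility. For example, the assumption holds with
$\alpha^0=0$ whenever $A=I$, $\phi$ is finite and bounded below, and $g$ has
bounded sublevel sets. This includes the Lasso and support vector machines.
Crude values of $R$ and $\tau$ suffice, because only $\log(R/\tau)$ enters the
bound.

\begin{theorem}
Suppose that \eqref{eq:blocks} and Assumption~\ref{ass:radii} hold, and let
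$\epsilon\in(0,1)$. Let $J$ be the least positive integer such that
\begin{equation}
2^J\ge\frac{mR}{\tau\epsilon},\qquad\text{where } m=2^{62}p^2J^4 .
\label{eq:J}
\end{equation}
Then Algorithm~\ref{algo:rule} makes fewer than $8pJ$ dilations and stops after
at most
\[
9pmJ^2=O\Bigl(p^3\log^6\frac{2pR}{\tau\epsilon}\Bigr)
\]
ADMM iterations, where the implied constant is absolute. The last iterate and
its dual residual $s$ satisfy
\begin{equation}
P(w,v)+Q(\alpha,s)\le\frac{\epsilon\mu_0}{2},\qquad
\|r\|_2\le\epsilon\tau,\qquad
|\cL(w,v,\alpha^0)-F_*|\le\epsilon\mu_0 .
\label{eq:conclusion}
\end{equation}
\label{thm:main}
\end{theorem}

When $\alpha^0=0$, the last inequality bounds the error in the objective value.
The theorem assumes no smoothness, strong convexity or error bound. Under the
assumptions of \cite{TZ}, it gives linear convergence of the unrestricted
duality gap.

\begin{corollary}
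Let $\phi$ be $1/\gamma$ smooth, let $g$ be $\lambda$ strongly convex, and let
$A$ have full row rank, with $A^+=A^\top(AA^\top)^{-1}$. Put
\[
\kappa=\max\Bigl(1,\frac{\sigma_{\max}(B)^2}{\lambda\gamma\,\sigma_{\min}(A)^2}\Bigr),
\qquad L=\frac1{\gamma\,\sigma_{\min}(A)^2},\qquad \ell=\frac L\kappa .
\]
Start from a feasible pair and a multiplier with duality gap $G_0\in(0,\infty)$.
For $j=1,2,\ldots$, run Algorithm~\ref{algo:rule} from the current iterate with
\[
\mu_0=2^{1-j}G_0,\qquad R=4\sqrt{\mu_0/\ell},\qquad
\tau=\tfrac12\sqrt{\mu_0/L},\qquad \epsilon=1/(4\kappa),
\]
and with $m,J$ given by \eqref{eq:J}. Each run takes $O(p^3\log^6(2p\kappa))$
iterations. After run $j$, the feasible pair $(w-A^+r,v)$ satisfies
\[
\phi(w-A^+r)+g(v)-D(\alpha)\le2^{-j}G_0 .
\]
\label{cor:gap}
\end{corollary}

\subsection{Semidefinite Constraints}

Suppose that $\Real^p$ is the space of symmetric $d\times d$ matrices, with
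$\|\cdot\|_2$ the Frobenius norm, that $A=I$, and that $\phi$ is the indicator
function of the positive semidefinite cone. A general dense penalty would make
the $w$ subproblem difficult. We use instead the operator $W(x)=ZxZ$, where $Z$
is a positive definite $d\times d$ matrix. The subproblem is then still solved
by an eigenvalue decomposition:
\[
w^t=Z^{-1/2}\bigl[Z^{1/2}y^tZ^{1/2}-\rho_t^{-1}Z^{-1/2}\alpha^{t-1}Z^{-1/2}\bigr]_+Z^{-1/2},
\]
where $[\cdot]_+$ sets the negative eigenvalues to zero.

\begin{theorem}
In this setting, suppose that Assumption~\ref{ass:radii} holds, that
$\tr w\le R$ on $\cS$, and that $\tau\|\alpha^0\|_2\le\mu_0$. Run
Algorithm~\ref{algo:rule} from $Z=I/R$, with the dilation
\[
Z\leftarrow Z+(\alpha+\ba)/\mu ,
\]
and with $m=2^{64}d^4J^6$ in \eqref{eq:J}. The algorithm makes fewer than $4dJ$
dilations, stops after $O\bigl(d^5\log^8(2dR/(\tau\epsilon))\bigr)$ iterations,
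and satisfies \eqref{eq:conclusion}.
\label{thm:sdp}
\end{theorem}

\subsection{Lower Bounds}

The following examples satisfy the assumptions of Corollary~\ref{cor:gap} with
separable $\phi$, $p\le2$, $A=I$, $c=0$ and $\kappa=1/(\lambda\gamma)\ge2$.
Algorithm~\ref{algo:rule} therefore gains a digit of accuracy on them in a
number of iterations polylogarithmic in $\kappa$. Two simpler ways of choosing
the penalty need $\Omega(\sqrt\kappa)$ iterations.

\subsubsection*{Fixed Penalties}

Let $p=1$ and $B=1$, so that every penalty matrix is a scalar $\rho$. With
$v_*=1+1/(2\kappa)$, take
\[
\phi(w)=\frac{\max(w-1,0)^2}{2\gamma},\qquad
g(v)=\begin{cases}\frac\lambda2(v-2)^2& v\le v_*,\\ +\infty& v>v_*.\end{cases}
\]
The solution is $w_*=v_*$, with $\alpha_*=-\lambda/2$.

If $\rho\ge\sqrt{\lambda/\gamma}$, start from $w^0=\alpha^0=0$. While $v^t\le1$,
we have $\alpha^t=0$ and $w^t=v^t\le w^{t-1}+2\lambda/\rho$. Thus $v^t\le1/2$
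for $t\le\sqrt\kappa/4$.

If $\rho<\sqrt{\lambda/\gamma}$, start from $w^0=1$ and $\alpha^0=0$. Suppose
that $\alpha^{t-1}\in[\alpha_*,0]$ and $w^{t-1}=1-\gamma\alpha^{t-1}$. The left
derivative of the $v$ subproblem at $v_*$ is
\[
\lambda(v_*-2)-\alpha^{t-1}+\rho\gamma(\alpha^{t-1}-\alpha_*)\le-\lambda/4 .
\]
Hence $v^t=v_*$, $w^t=1-\gamma\alpha^t$ and
$\alpha^t-\alpha_*=(\alpha^{t-1}-\alpha_*)/(1+\rho\gamma)$, where
$\rho\gamma<1/\sqrt\kappa$.

For every fixed penalty there is thus a start from which $|v^t-v_*|$ or
$|\alpha^t-\alpha_*|$ needs $\Omega(\sqrt\kappa)$ iterations to decrease by a
constant factor.

\subsubsection*{Prescribed Scalar Penalties}

Fix any positive sequence $\rho_t$, and use $M=\rho_tI$ from the zero start. Let
\[
\phi(w)=\frac{w_2^2}{2\gamma},\qquad g(v)=\frac\lambda2v^2-v,\qquad
B=(\cos\vartheta,\sin\vartheta)^\top,\qquad z=\sin^2\vartheta .
\]
Since $B^\top B=1$, we have
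$v^t=[1+B^\top(\alpha^{t-1}+\rho_tw^{t-1})]/(\lambda+\rho_t)$. By induction,
$v^t$ is a polynomial in $z$ of degree less than $t$, and $w^t_i$ and
$\alpha_i^t$ are $B_i$ times such polynomials.

The suboptimality of the feasible pair $(Bv^t,v^t)$, divided by its initial
value, equals $\pi(z)^2$, where $\pi(z)=1-(\lambda+z/\gamma)v^t$. This
polynomial has degree at most $t$, and $\pi(-1/\kappa)=1$. The extremal property
of the Chebyshev polynomial $T_t$ gives
\[
\max_{0\le z\le1}|\pi(z)|\ge\frac1{T_t(1+2/\kappa)}\ge e^{-2t/\sqrt\kappa}.
\]
For each $t$, some angle $\vartheta$ therefore leaves a relative error of at
least $e^{-4t/\sqrt\kappa}$.

\section{Illustration on Linear and Semidefinite Programs}
\label{sec:conic}

Consider the minimization of $\langle C,X\rangle$ over the intersection of an
affine set with a cone $\cK$, which is either $\Real^p_+$ or the cone of
$d\times d$ positive semidefinite matrices. We use the customary splitting:
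$A=B=I$, $c=0$, $\phi$ is the indicator of $\cK$, and $g$ is the linear
objective restricted to the affine set. For vectors, $\lambda_{\min}$ and $\tr$
denote the smallest entry and the sum of the entries.

Let $\bar X$ be strictly feasible, and let $\bar S$ be a strictly feasible dual
slack. Define
\[
\mu_0=2\langle\bar S,\bar X\rangle,\qquad
R=\frac{3\mu_0}{\lambda_{\min}(\bar S)},\qquad
\tau=\lambda_{\min}(\bar X),\qquad
\chi=\frac{\langle\bar S,\bar X\rangle}{\lambda_{\min}(\bar S)\lambda_{\min}(\bar X)} ,
\]
so that $R/\tau=6\chi$, and $\chi$ is at least $p$ or $d$ respectively.

\begin{corollary}
Run Algorithm~\ref{algo:rule} from $w^0=0$ and $\alpha^0=\bar S$. Use diagonal
penalties for a linear program, and those of Theorem~\ref{thm:sdp} for a
semidefinite program. The algorithm stops after $O(p^3\log^6(2\chi/\epsilon))$
or $O(d^5\log^8(2\chi/\epsilon))$ iterations, respectively. The point
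$X=(v+\epsilon\bar X)/(1+\epsilon)$ is then feasible, and
$\langle C,X\rangle\le F_*+3\epsilon\mu_0$.
\end{corollary}

\begin{proof}
On its domain, $\cL(w,v,\bar S)=D(\bar S)+\langle\bar S,w\rangle$, and
$0\le F_*-D(\bar S)\le\mu_0/2$. Hence $\tr w\le R/2$ on $\cS$, which gives (a)
and (b). If $\|r\|_2\le\tau$, then $\bar X\pm r\in\cK$, so
$(\bar X+r,\bar X)\in\cS$. This gives (c). Also $\tau\|\bar S\|_2\le\mu_0$, so
the theorems apply. By \eqref{eq:conclusion},
$v+\epsilon\bar X=w+(\epsilon\bar X-r)\in\cK$, and
\[
\langle C,v\rangle=\cL(w,v,\bar S)-\langle\bar S,r\rangle\le F_*+2\epsilon\mu_0 .
\]
Combine this with $\langle C,\bar X\rangle\le F_*+\mu_0/2$.
\end{proof}

The $v$ step is a projection onto the affine set in the metric $W$, and the
projection matrix does not depend on $\rho_t$. A new factorization is needed
only after an interrupted sweep.

Any rational linear program can be reduced to one with known $\bar X$ and
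$\bar S$, and an exact solution can be recovered from a sufficiently accurate
one \cite{MA}. In this reduction, $\log\chi$ and $\log(1/\epsilon)$ are
polynomial in the input length. Every linear program can therefore be solved
with polynomially many ADMM iterations.

\section{Conclusion}
\label{sec:conclusion}

The polynomial dependence of ADMM on the condition number and on the inverse
accuracy can be removed by the choice of penalty. A rule that only observes the
multipliers gives polynomial iteration complexity under strict feasibility. It
preserves the separability of $\phi$ and the eigenvalue form of the semidefinite
projection.

The result is qualitative. The constants and exponents are very large, the
bounds count exact iterations, and we have not tested the rule numerically.
Corollary~\ref{cor:gap} improves on $\sqrt\kappa$ only when $\kappa$ is large
relative to $p$. If $\phi$ has no structure, the dense penalty can also make the
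subproblems more expensive. It remains open whether some rule approaches the
iteration bounds of interior point methods, and whether linearized ADMM admits a
similar result.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Put $\Lambda=8pJ$ and $\Theta=\sqrt\Lambda$, so that $m=2^{56}\Theta^4J^2$.
Define
\[
\delta=14\sqrt{J/m},\qquad \eta=\delta\Theta,\qquad \Gamma=2^{17}\Theta\sqrt J .
\]
We will use the following relations without further comment:
\[
\eta\Gamma=\frac{14}{2048}\le\frac1{144},\qquad
\delta\le\eta\le2^{-24},\qquad
\max(5\Gamma,2^{11}\Theta)\le\sqrt m .
\]

For the current $W$, write $\|\cdot\|=\|\cdot\|_W$ and
$\|\cdot\|_*=\|\cdot\|_{W^{-1}}$, and let $\langle\cdot,\cdot\rangle_*$ be the
inner product of the latter norm. The matrix $W$ never decreases. Hence
$W\succeq R^{-2}I$, and an upper bound on a dual norm remains true at all later
times.

We call $\mu$ the \emph{level}. When level $\mu$ ends, the center moves by at
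most $\mu$ in the dual norm. All later centers are therefore within $2\mu$ of
the center of level $\mu$. In particular, $\|\ba-\alpha^0\|_*\le2\mu_0$.

\subsection{A Single Sweep}

We will show by induction that at the start of every sweep
\begin{equation}
\|\alpha-\ba\|_*\le\mu/2,\qquad \|x-x_*\|\le m ,
\label{eq:start}
\end{equation}
and that there is a multiplier $\ta$ with
\begin{equation}
D(\ta)\ge F_*-\mu,\qquad \|\ta-\ba\|_*\le44\eta\mu .
\label{eq:anchor}
\end{equation}

\begin{lemma}
If \eqref{eq:start} and \eqref{eq:anchor} hold at the start of a sweep, then its
last step $T$ satisfies
\[
\max(\|s^T\|_*,\|\alpha^T-\alpha^{T-1}\|_*)\le\delta\mu/2,\qquad
\|r^T\|\le112\sqrt m .
\]
If the sweep is complete, then also $\|r^T\|\le\epsilon\tau/(24R)$.
\label{lem:sweep}
\end{lemma}

\begin{proof}
In this proof the superscript $0$ refers to the start of the sweep. Let
\[
a^t=\alpha^t-\ba,\qquad q^t=\alpha^t-\alpha^{t-1}=\rho_tWr^t,\qquad u^t=s^t+q^t .
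\]
By \eqref{eq:anchor} and \eqref{eq:Q},
\[
-\mu\le\cL(w^t,v^t,\ta)-F_*\le
(s^t)^\top(x^t-x_*)-(s^t)^\top r^t-(\alpha^t-\ta)^\top r^t .
\]
Multiplying by $2\rho_t$ and completing the squares gives
\begin{equation}
\rho_t^2\|x^t-x_*\|^2+\|\alpha^t-\ta\|_*^2+\|u^t\|_*^2\le
\rho_t^2\|x^{t-1}-x_*\|^2+\|\alpha^{t-1}-\ta\|_*^2+2\rho_t\mu .
\label{eq:energy}
\end{equation}

Next apply the monotonicity of subdifferentials to \eqref{eq:opt} at consecutive
steps. For $\phi$, this gives $\langle s^t,q^t\rangle_*\ge0$ when $t\ge2$. Thus
\begin{equation}
\|s^t\|_*^2+\|q^t\|_*^2\le\|u^t\|_*^2,\qquad
\|q^t\|_*^2\le\langle q^t,u^t\rangle_* .
\label{eq:acute}
\end{equation}
Let $\theta_t=\rho_t/\rho_{t-1}$. Since
$\rho_tW(y^t-y^{t-1})=\theta_tq^{t-1}-u^t$, monotonicity for $g$ gives
\[
\langle u^t-s^{t-1},\,u^t-\theta_tq^{t-1}\rangle_*\le0 .
\]
Put $\xi^t=u^t-u^{t-1}-(\theta_t-1)q^{t-1}$. For $t\ge3$, it follows that
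\begin{equation}
\|u^t\|_*^2+\|\xi^t\|_*^2\le\|s^{t-1}\|_*^2+\theta_t^2\|q^{t-1}\|_*^2
\le\|u^{t-1}\|_*^2+(\theta_t^2-1)\|q^{t-1}\|_*^2 .
\label{eq:monotone}
\end{equation}

For $t\le m$ the scalar penalty equals $\mu/(16m)$. Summing \eqref{eq:energy},
and using $\|\ta-\ba\|_*\le\mu/8$, we obtain
\[
\|\alpha^t-\ta\|_*^2+\sum_{j=1}^t\|u^j\|_*^2\le
\Bigl(\frac1{256}+\frac{25}{64}+\frac18\Bigr)\mu^2\le\frac9{16}\mu^2 .
\]
Hence $\|a^t\|_*\le7\mu/8$, and none of the first $m$ steps interrupts the
sweep. By \eqref{eq:monotone}, $\|u^t\|_*$ is nonincreasing for $2\le t\le m$.
Therefore $\|u^m\|_*^2\le\mu^2/m$.

For $t>m$ we have $\theta_t=1+1/m$ and $\theta_t^2-1\le3/m$. Define
\[
V=\sum_{t=m}^{T-1}\|q^t\|_*^2,\qquad N=\frac{\mu^2+3V}m .
\]
Summing \eqref{eq:monotone} shows that $\|u^m\|_*^2$, $\|u^T\|_*^2$ and
$\sum_{t=m+1}^T\|\xi^t\|_*^2$ are each at most $N$. Also $\|a^t\|_*\le\mu$ for
$t<T$. Using \eqref{eq:acute}, summation by parts and the Cauchy--Schwarz
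inequality,
\begin{align*}
V&\le\sum_{t=m}^{T-1}\langle a^t-a^{t-1},u^t\rangle_*\\
&=\langle a^{T-1},u^T\rangle_*-\langle a^{m-1},u^m\rangle_*
-\sum_{t=m}^{T-1}\langle a^t,\,\xi^{t+1}+q^t/m\rangle_*\\
&\le\mu\bigl[2\sqrt N+\sqrt T(\sqrt N+\sqrt V/m)\bigr]\le2\mu\sqrt{TN}.
\end{align*}
The last step uses $\sqrt V/m\le\sqrt N/3$ and $T\ge9$. Since
$\mu^2\le mN\le TN$, we get $mN=\mu^2+3V\le7\mu\sqrt{TN}$. Consequently
\[
\|u^T\|_*\le\sqrt N\le7\mu\sqrt T/m\le\delta\mu/2 .
\]
Together with \eqref{eq:acute}, this proves the first claim, and also
\[
\|r^T\|=\|q^T\|_*/\rho_T\le112\sqrt T\,(1+1/m)^{m-T}.
\]
Because $(1+1/m)^{T-m}\ge T/m$, the right side is at most $112\sqrt m$. For
$T=mJ$, it is at most $224\sqrt{mJ}\,2^{-J}$. By \eqref{eq:J}, this is at most
$16\delta\epsilon\tau/R\le\epsilon\tau/(24R)$.
\end{proof}

\subsection{The Effect of Dilations}

Say that a multiplier $\alpha'$ is \emph{certified at level $\mu'$} if there is
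an $s$ with
\[
\|s\|_*\le\delta\mu',\qquad Q(\alpha',s)\le\Gamma\mu' .
\]
Call a dilation \emph{valid} if, when its sweep was interrupted, $\alpha$ and
$\ba$ were both certified at the level $\mu$ of that sweep and
$\|\alpha-\ba\|_*\le2\mu$.

For a pair $(w,v)$ with finite objective, define the following quantities, using
the current $W$, $\mu$ and $\ba$:
\[
e=\|y-x_*\|,\qquad
h=\frac{\max(\cL(w,v,\ba)-F_*,0)}\mu,\qquad
\Delta=4\Gamma+2h+8\|r\|+2\delta e .
\]

\begin{lemma}
Let $W'$ be either $W$ or the result of further dilations at the current level.
Suppose that fewer than $\Lambda$ dilations in total produce $W'$, and that all
of them are valid. Then every pair with finite objective satisfies
\begin{align}
\|x-x_*\|_{W'}&\le\Theta\Delta, \label{eq:slab}\\
e&\le\Theta(8\Gamma+4h+18\|r\|). \label{eq:sharp}
\end{align}
\label{lem:dilation}
\end{lemma}

\begin{proof}
Consider a dilation made at level $\mu'\ge\mu$ with multipliers $\alpha'$ and
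$\alpha''$. Both lie within $4\mu'$ of the current center in the dual norm. By
\eqref{eq:identity} and certification,
\[
E_\phi(w,\alpha')\le\mu'(\Gamma+h+4\|r\|+\delta e),\qquad
E_\phi(w_*,\alpha')\le\Gamma\mu' ,
\]
and likewise for $\alpha''$. Thus
\begin{equation}
E_\phi(w,\alpha')+E_\phi(w,\alpha'')+E_\phi(w_*,\alpha')+E_\phi(w_*,\alpha'')
\le\mu'\Delta .
\label{eq:four}
\end{equation}
By \eqref{eq:blocks}, $E_\phi$ is a sum of nonnegative block gaps $E_i$, and
\[
(\alpha'-\alpha'')_i^\top(x-x_*)_i=
E_i(w,\alpha')-E_i(w,\alpha'')-E_i(w_*,\alpha')+E_i(w_*,\alpha'').
\]
By \eqref{eq:four}, the absolute values of these numbers sum to at most
$\mu'\Delta$. The dilation therefore contributes at most $\Delta^2$ to
$\|x-x_*\|_{W'}^2$.

It remains to treat the initial matrix $R^{-2}I$. Let $b=1+h+2\|r\|$. Since
$\|\ba-\alpha^0\|_*\le2\mu_0$, we have $\cL(w,v,\alpha^0)-F_*\le b\mu_0$. By
convexity,
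\begin{equation}
(1-1/b)(w_*,v_*)+(1/b)(w,v)\in\cS .
\label{eq:shrink}
\end{equation}
Assumption~\ref{ass:radii}(b) now gives
$\|x-x_*\|_2/R\le b+\|r\|_2/R\le\Delta$. So $\|x-x_*\|_{W'}^2$ is a sum of at
most $\Lambda$ terms, each at most $\Delta^2$. This proves \eqref{eq:slab}.

Finally, $e\le\|r\|+\Theta\Delta$. The coefficient of $e$ on the right is
$2\eta\le1/2$, and rearranging gives \eqref{eq:sharp}.
\end{proof}

\subsection{The Induction}

We claim that at the start of every sweep:
\begin{enumerate}
\item[(i)] \eqref{eq:start} and \eqref{eq:anchor} hold;
\item[(ii)] $\ba$ is certified at level $\mu$;
\item[(iii)] fewer than $\Lambda-1$ dilations have been made, and all are valid.
\end{enumerate}
Initially this follows from Assumption~\ref{ass:radii}(a), with $\ta=\alpha^0$
and $s=0$. Assume the claim at the start of a sweep, and let $(w,v,\alpha)$ and
$s$ denote the last iterate of that sweep and its dual residual.

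\paragraph{An interrupted sweep gives valid dilations.}
The last step increased $\|\alpha-\ba\|_*$, so $(\alpha-\ba)^\top r>0$. By
\eqref{eq:Q} and Lemma~\ref{lem:sweep},
\begin{equation}
0\le Q(\alpha,s)\le F_*-\cL(w,v,\ba)+\delta\mu e .
\label{eq:exit}
\end{equation}
Hence $h\le\delta e$, and \eqref{eq:sharp} implies
\begin{equation}
h\le\delta e\le\eta(16\Gamma+36\|r\|).
\label{eq:exit2}
\end{equation}
From \eqref{eq:anchor}, we have $F_*-\cL(w,v,\ba)\le\mu+44\eta\mu\|r\|$.
Lemma~\ref{lem:sweep} gives $\eta\|r\|\le1568\,\Theta\sqrt J$. Substitution in
\eqref{eq:exit} yields
\[
Q(\alpha,s)/\mu\le1+16\eta\Gamma+80\eta\|r\|\le2+125440\,\Theta\sqrt J\le\Gamma .
\]
So $\alpha$ is certified. Lemma~\ref{lem:sweep} also gives
$\|\alpha-\ba\|_*\le2\mu$, and the dilations that follow are valid.

\paragraph{The number of dilations stays below $\Lambda-1$.}
Let
\[
U=\max(\|\alpha-\alpha^0\|_2,\|\ba-\alpha^0\|_2),\qquad
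\omega=\lambda_{\max}(W)^{1/2},
\]
and let $\alpha'\in\{\alpha,\ba\}$ attain $U$. By
Assumption~\ref{ass:radii}(c), some pair in $\cS$ has residual
$r'=-\tau(\alpha'-\alpha^0)/U$. The quantities $e'$ and $h'$ of this pair
satisfy \eqref{eq:sharp}, with $\mu h'\le\mu_0+\tau U$ and
$\|r'\|\le\tau\omega$. Apply \eqref{eq:identity} to this pair and to the
certificate of $\alpha'$:
\begin{align*}
\tau U&\le\Gamma\mu+\mu_0+\delta\mu e'\\
&\le\Gamma\mu+\mu_0+\eta(8\Gamma\mu+4\mu_0+4\tau U+18\mu\tau\omega)
\le2\Gamma\mu_0+\tfrac12\tau U+18\eta\mu\tau\omega .
\end{align*}
Since $\mu>\epsilon\mu_0$, this gives
\begin{equation}
\frac U\mu\le\frac{4\Gamma}{\tau\epsilon}+36\eta\omega .
\label{eq:U}
\end{equation}
The same inequality held at each earlier interruption.

Follow the dilation loop until it ends or the total number $\nu$ of dilations
reaches $\Lambda-1$. Let $W'$ be the result, and put
\[
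\omega'=\lambda_{\max}(W')^{1/2},\qquad
K=\frac{10\Gamma}{\tau\epsilon}+72\eta\omega' .
\]
By \eqref{eq:U}, each dilation adds a matrix of spectral norm at most $K^2$.
Also $R^{-2}\le K^2$. Therefore
\begin{equation}
\omega'\le\Theta K .
\label{eq:omega}
\end{equation}
As $72\eta\Theta\le1/2$, we conclude from \eqref{eq:J} that
\[
R\omega'\le\frac{20\,\Theta\Gamma R}{\tau\epsilon}\le\frac{mR}{\tau\epsilon}\le2^J .
\]

A dilation with $a=\alpha-\ba$ is applied to a matrix $\hat W$ only when
$\|a\|_{\hat W^{-1}}>\mu/2$. Since $\hat W$ is block diagonal, the dilation
multiplies its determinant by
\[
\prod_{i=1}^k\bigl(1+a_i^\top\hat W_i^{-1}a_i/\mu^2\bigr)
\ge1+\|a\|_{\hat W^{-1}}^2/\mu^2>5/4 .
\]
Hence $(5/4)^\nu\le(R\omega')^{2p}\le2^{2pJ}$, so $\nu<7pJ\le\Lambda-1$. The
loop has therefore ended, and (iii) holds for the next sweep.

Statement (ii) and \eqref{eq:anchor} persist because $W$ has increased. The
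first part of \eqref{eq:start} is the stopping condition of the loop. For the
second part, \eqref{eq:exit2} shows that the last iterate has
$\Delta\le5\Gamma+12\|r\|\le2^{11}\sqrt m$. By \eqref{eq:slab},
$\|x-x_*\|_{W'}\le2^{11}\Theta\sqrt m\le m$.

\paragraph{A complete sweep halves the level.}
Now $\|\alpha-\ba\|_*\le\mu$ and $\|r\|\le\epsilon\tau/(24R)\le1$. Equation
\eqref{eq:Q} gives $h\le\|r\|+\delta e$, so \eqref{eq:sharp} implies
\[
e\le\Theta(16\Gamma+44\|r\|)\le17\,\Theta\Gamma .
\]
Since $\cL(\cdot,\cdot,\alpha_*)\ge F_*$, Assumption~\ref{ass:radii}(c) gives
$\|\alpha_*-\alpha^0\|_2\le\mu_0/\tau$. Thus
$\|\alpha_*-\alpha\|_*\le3\mu_0R/\tau$. By \eqref{eq:Q},
\begin{equation}
P(w,v)+Q(\alpha,s)=s^\top(y-x_*)+(\alpha_*-\alpha)^\top r
\le17\eta\Gamma\mu+\frac{\epsilon\mu_0}8\le\frac\mu4 .
\label{eq:complete}
\end{equation}
As $\|s\|_*\le\delta\mu/2$, the new center $\alpha$ is certified at the new
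level $\mu/2$. Statement (iii) is unchanged, and \eqref{eq:start} holds because
$\|x-x_*\|\le17\,\Theta\Gamma+1\le m$.

To restore \eqref{eq:anchor}, take any pair $(w',v')$ with finite objective and
residual $r'$, and put $z=(\cL(w',v',\alpha)-F_*)/\mu$. If $z\le0$, then the
value of $h$ for this pair, taken with the old center, is at most $\|r'\|$.
Equations \eqref{eq:identity}, \eqref{eq:complete} and \eqref{eq:sharp} give
\[
0\le\tfrac14+z+\eta(8\Gamma+22\|r'\|).
\]
Hence $z\ge-\frac12-22\eta\|r'\|$, and this is also true when $z>0$. Equivalently,
\[
\inf_{w',v'}\ \max_{\|\ta-\alpha\|_*\le22\eta\mu}\cL(w',v',\ta)\ge F_*-\mu/2 .
\]
The function is convex in $(w',v')$ and affine in $\ta$, and the ball is
compact. The minimax theorem therefore gives a point $\ta$ in the ball with
$D(\ta)\ge F_*-\mu/2$. This is \eqref{eq:anchor} at the new level, and the
induction is complete.

\paragraph{Termination.}
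There are fewer than $\Lambda$ interrupted sweeps, and there are
$\lceil\log_2(1/\epsilon)\rceil\le J$ complete ones. Each has at most $mJ$
steps, so the total is at most $9pmJ^2$. By \eqref{eq:J},
$J=O(\log(2pR/(\tau\epsilon)))$.

The last sweep is complete and has $\mu\le2\epsilon\mu_0$. Thus
\eqref{eq:complete} gives the first bound in \eqref{eq:conclusion}. The other
two follow from
\[
\|r\|_2\le R\|r\|\le\frac{\epsilon\tau}{24},\qquad
|\cL(w,v,\alpha^0)-F_*|\le P(w,v)+\|\alpha_*-\alpha^0\|_2\|r\|_2 .
\]
\hfill$\square$

\section{Proof of Corollary~\ref{cor:gap}}

Smoothness of $\phi$ and strong convexity of $g$ give
\begin{equation}
E_\phi(w_*,\alpha)\ge\frac{\|\alpha-\alpha_*\|_2^2}{2L},\qquad
E_g(v_*,\alpha)\le\frac{\|\alpha-\alpha_*\|_2^2}{2\ell},\qquad
E_g(v,\alpha)\ge\frac\ell2\|B(v-v_\alpha)\|_2^2 ,
\label{eq:quad}
\end{equation}
where $v_\alpha=\nabla g^*(B^\top\alpha)$. In particular,
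$\|y-x_*\|_2^2\le2P(w,v)/\ell$. This shows that
Assumption~\ref{ass:radii}(a) holds for the first run.

Suppose that (a) holds at the start of a run, and let $\alpha^0$ be its initial
multiplier. Then $Q(\alpha^0,0)\le\mu_0$, so $E_g(v_*,\alpha^0)\le\mu_0$. By
\eqref{eq:identity}, $E_g(v,\alpha^0)\le2\mu_0$ on $\cS$. The last inequality in
\eqref{eq:quad} then gives $\|y-x_*\|_2\le(2+\sqrt2)\sqrt{\mu_0/\ell}\le R$,
which is (b). For $\|r\|_2\le\tau$,
\[
\cL(w_*+A^+r,v_*,\alpha^0)-F_*\le(\alpha^0-\alpha_*)^\top r+\frac L2\|r\|_2^2
\le\tau\sqrt{2L\mu_0}+\frac{L\tau^2}2\le\mu_0 ,
\]
which is (c). Theorem~\ref{thm:main} applies with $R/\tau=8\sqrt\kappa$, and
gives the stated iteration count.

Abbreviate $P=P(w,v)$ and $Q=Q(\alpha,s)$ at the end of the run. Since
$\nabla\phi(w)=-A^\top\alpha$,
\[
\phi(w-A^+r)+g(v)-D(\alpha)\le\cL(w,v,\alpha)-D(\alpha)+\frac L2\|r\|_2^2
=E_g(v,\alpha)+\frac L2\|r\|_2^2 .
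\]
By \eqref{eq:quad} and \eqref{eq:conclusion},
\begin{align*}
E_g(v,\alpha)&=E_g(v,\alpha_*)+E_g(v_*,\alpha)-(\alpha-\alpha_*)^\top(y-x_*)\\
&\le(\sqrt P+\sqrt{\kappa Q})^2\le(1+\kappa)(P+Q)\le\mu_0/4 .
\end{align*}
Also $\frac L2\|r\|_2^2\le\mu_0/8$. The duality gap is therefore at most
$\mu_0/2$, and so is $F_*-D(\alpha)$. Moreover,
\[
\|x-x_*\|_2\le\sqrt{2P/\ell}+\epsilon\tau\le\sqrt{\mu_0/\ell}.
\]
Thus (a) holds for the next run, and the result follows by induction.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:sdp}}

Follow Appendix~\ref{app:main} with $\Theta=\Lambda=4dJ$, so that again
$m=2^{56}\Theta^4J^2$. That proof uses the form of $W$ and the relation between
$\Theta$ and $\Lambda$ in four places only, which we now verify.

\emph{Monotonicity of $W$.} All multipliers are positive semidefinite, by
\eqref{eq:opt} and Assumption~\ref{ass:radii}(a). Hence $Z$ never decreases, and
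neither does $W$, which is the restriction of $Z\otimes Z$ to symmetric
matrices. Initially $W=R^{-2}I$.

\emph{Inequality \eqref{eq:slab}.} Let $Z'$ correspond to $W'$. Since
$x,x_*\succeq0$,
\[
\|x-x_*\|_{W'}=\|Z'^{1/2}(x-x_*)Z'^{1/2}\|_2\le\tr\bigl(Z'(x+x_*)\bigr).
\]
Here $E_\phi(w,\alpha)=\tr(\alpha w)$. By \eqref{eq:four}, each dilation
contributes at most $\Delta$ to the last trace. By \eqref{eq:shrink} and the
trace assumption, the initial matrix contributes
$\tr(x+x_*)/R\le b+1\le\Delta$. The sum is at most $\Lambda\Delta=\Theta\Delta$.

\emph{Inequality \eqref{eq:omega}.} We have $\omega'=\lambda_{\max}(Z')$. By
\eqref{eq:U} and $\tau\|\alpha^0\|_2\le\mu_0$, each dilation adds to $Z$ a
matrix of spectral norm at most $2(U+\|\alpha^0\|_2)/\mu\le K$. Also $1/R\le K$.
Hence $\omega'\le\Lambda K=\Theta K$.

\emph{The determinant bound.} A dilation multiplies $\det Z$ by at least
\[
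1+\frac{\tr(Z^{-1}\alpha)+\tr(Z^{-1}\ba)}\mu
\ge1+\frac{\|Z^{-1/2}(\alpha-\ba)Z^{-1/2}\|_2}\mu>\frac32 .
\]
Thus $(3/2)^\nu\le(R\omega')^d\le2^{dJ}$, and $\nu<2dJ<\Lambda-1$.

The rest of the proof is unchanged. It gives \eqref{eq:conclusion} after at most
$(\Lambda+J)mJ\le5dmJ^2=O(d^5J^8)$ iterations. \hfill$\square$

\end{document}
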